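# Optimal limiting accuracy for strongly convex minimization with floating-point evaluation points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision Newton's method computes a minimizer to working accuracy if its derivatives are accurate enough and the Hessian varies little over one rounding error. We determine what any method can achieve without the second condition. Consider $\mu$-strongly convex functions on $\mathbb R^n$, $n\ge2$, whose Hessian is $L_H$-Lipschitz and bounded by $\kappa\mu$, and whose minimizer has norm at most $R$. Let $u$ be the unit roundoff, $h=uR$ and $\tau=L_Hh/\mu$. Every randomized method that evaluates the function, gradient and Hessian exactly at $N\ge2$ floating-point vectors, and returns such a vector, has worst-case expected error at least a constant times
$$h\Big(1+\min\Big\{\tau,\ \sqrt\kappa,\ \sqrt{\tau(1+n/\log N)},\ 1/u\Big\}\Big).$$
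With exact arithmetic between evaluations, this bound is attained up to an absolute constant once $N$ exceeds a polynomial in $n$, $\kappa$ and $\log(1/u)$. Thus, for $1\ll\tau\le\min\{\sqrt\kappa,1/u\}$, an error of order $\sqrt\tau\,h$ is attainable in principle, but improving on the order $\tau h$ takes more than $\exp(n/\tau)$ evaluations.

## 1 Introduction

A mixed precision optimization method must choose a precision for the gradient, for the Hessian, and for the iterates at which both are evaluated. Brisebarre, Carrino, Mary and Riccietti [5] analyze this choice for Newton's method. With gradient error $\epsilon^g$ and working precision $u$, they obtain the limiting accuracy
$$\gamma\approx\epsilon^g\|H^{-1}\|+u\|x^*\|.\tag{1.1}$$
The second term is just the cost of storing the minimizer $x^*$. This suggests that accurate gradients can compensate for any amount of ill conditioning, as accurate residuals do for linear systems.

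The formula comes with a condition on the nonlinearity. Theorem 2.3 of [5] needs $L_H\|H(\hat x_i)^{-1}\|\|\hat x_i-x^*\|<2$ for the error to contract. A floating-point iterate is generally no closer to $x^*$ than about $u\|x^*\|$, so this requires
$$\tau\approx L_H\|H^{-1}\|\,u\|x^*\|\lesssim1.$$
A parameter of the same form appears explicitly in their Theorem 2.4. The condition might reflect only the local nature of Newton's method. For a strongly convex function, one could hope to remove it by globalization, extrapolation or randomization.

We prove that this is impossible and determine the optimal worst-case accuracy. The methods we allow may use exact derivatives, exact arithmetic and unlimited memory. Only their evaluation points and their output must be floating-point vectors. In the range $1\ll\tau\le\min\{\sqrt\kappa,1/u\}$, there are three conclusions.

- The term $u\|x^*\|$ in (1.1) must be multiplied by a factor of order at least $\sqrt\tau$, however many evaluations are made.
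- With at most $\exp(n/\tau)$ evaluations, it must be multiplied by a factor of order $\tau$.
- Both factors are sharp, as is the whole transition between them, provided that the number of evaluations exceeds a polynomial threshold.

The main contribution is the lower bound. It rests on an explicit smooth convex function with a long valley that begins between two consecutive floating-point numbers. Outside that gap, the valley can be detected only from an exponentially small fraction of directions.

### 1.1 Related work

Rounding error analyses of Newton's method include those of Woźniakowski [14], Tisseur [13] and Kelley [8]. Like [5], they give local guarantees for particular iterations. We use the oracle approach of Nemirovsky and Yudin [11] to cover all methods.

Keeping an accurate iterate and evaluating gradients at its rounded copy is the idea of BinaryConnect [6]. Li et al. [9] prove an error floor for that method which is proportional to the Lipschitz constant of the Hessian. Devolder, Glineur and Nesterov [7] treat gradients at shifted points as an inexact oracle, and our upper bound $\sqrt\kappa\,h$ is essentially a consequence of their observation. Xu et al. [15] show that the floors of their grid-based methods are attained on quadratics. Quadratics cannot give our lower bound, since one exact gradient and Hessian reveal the minimizer.

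The closest techniques come from approximately convex optimization. Hiding a random direction by concentration of measure is used by Singer and Vondrák [12] and by Li and Risteski [10], and we borrow this idea. Their adversary may corrupt function values and reveals no derivatives. Here every answer must be the exact value, gradient and Hessian of a strongly convex function, which requires a different construction. Our sampling method follows Applegate and Kannan [2] and Belloni et al. [4].

We know of no earlier lower bound for general methods that describes the effect of $L_H$ on the accuracy attainable from floating-point evaluation points.

### 1.2 Organization of the paper

Section 2 states the model and the main theorem. Section 3 gives methods that attain the bound. Section 4 draws consequences for the choice of precisions, and Section 5 concludes. The longer proofs are in Appendix A.

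### 1.3 Notations

Vector norms are Euclidean. Matrices and the derivatives $\nabla^\ell f$ carry the induced norms. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $a_+=\max\{a,0\}$. Logarithms are natural.

The unit roundoff $u\le1/4$ is a power of two. We ignore overflow and underflow, so the floating-point numbers are
$$\mathbb F=\{0\}\cup\{\pm m2^j:\ m,j\in\mathbb Z,\ 1/(2u)\le m<1/u\}.$$
Componentwise rounding to nearest satisfies $\|\mathrm{fl}(x)-x\|\le u\|x\|$.

## 2 Limiting accuracy with floating-point evaluation points

We minimize $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $H$.

**Definition 2.1.** Given $0<\mu\le L$, $L_H\ge0$ and $R>0$, let $\mathcal C$ be the class of twice continuously differentiable functions such that $\mu I\preceq H(x)\preceq LI$ for all $x$, $H$ is $L_H$-Lipschitz, and the minimizer satisfies $\|x^*\|\le R$. Set
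$$h=uR,\qquad\kappa=L/\mu,\qquad\tau=L_Hh/\mu.$$

**Evaluation Model 2.2.** A method knows the parameters of $\mathcal C$. It chooses $\hat x_1,\dots,\hat x_N\in\mathbb F^n$ in turn and receives the exact values $f(\hat x_i)$, $g(\hat x_i)$ and $H(\hat x_i)$. It then returns $\hat x\in\mathbb F^n$. Each choice is an arbitrary measurable function of the previous answers and of a random seed.

The best accuracy attainable with $N$ evaluations is
$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{f\in\mathcal C}\ \mathbb E\|\hat x-x^*\|.$$

**Theorem 2.3.** *Let $n\ge2$, $N\ge2$, and*
$$\Delta_N=\min\Big\{\tau,\ \sqrt\kappa,\ \sqrt{\tau\Big(1+\frac n{\log N}\Big)},\ \frac1u\Big\}.\tag{2.1}$$
*Then*
$$\mathcal E_N\ge c\,h(1+\Delta_N).\tag{2.2}$$
*Moreover, if $N\ge N_0:=Cn^4\kappa^6\log^2(1/u)$, then*
$$\mathcal E_N\le C\,h(1+\Delta_N).\tag{2.3}$$

*Proof.* See Appendix A.1 for (2.2). For (2.3), the first two terms of (2.1) are covered by Theorem 3.1. The third is needed only when $\tau\ge1$ and is covered by Theorem 3.2. The last corresponds to returning $\hat x=0$. ∎

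The table displays the result for $N\ge N_0$ and $1\le\tau\le\min\{\sqrt\kappa,1/u\}$. Its last column takes $L_H=L/R$, meaning that the Hessian may change by its own size over a distance $R$. Then $\tau=u\kappa$, and the range in question is $u^{-1}\le\kappa\le u^{-2}$.

| Evaluations | Order of $\mathcal E_N$ | Order of $\mathcal E_N/R$ if $L_H=L/R$ |
|---|---|---|
| $\log N\le n/\tau$ | $\tau h$ | $u^2\kappa$ |
| $n/\tau\le\log N\le n$ | $h\sqrt{\tau n/\log N}$ | $u^{3/2}\sqrt{\kappa n/\log N}$ |
| $\log N\ge n$ | $\sqrt\tau\,h$ | $u^{3/2}\sqrt\kappa$ |

The loss is not caused by our use of global constants. The hard functions have $\|H(x^*)^{-1}\|\asymp1/\mu$ and $\|x^*\|\asymp R$. The proof also uses the floating-point restriction in only one coordinate.

The construction can be understood as follows. In the slab between two consecutive floating-point values of one coordinate, the Lipschitz condition lets us tilt $f$ by a slope of order $L_Hh^2$. A sustained tilt would move the minimizer by $L_Hh^2/\mu=\tau h$. However, a perturbation confined to the slab can change the values of $f$ by only about $L_Hh^3$, which moves the minimizer by at most about $\sqrt\tau\,h$. To go further, the perturbation must leave the slab. We let it do so only inside a cone around a random direction, while preserving convexity and the bound on the third derivative.

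A large dimension is needed to hide this cone from every method. For Newton's method itself, two variables suffice to cause stagnation (Remark A.3).

### 2.1 Analogous result for smoother functions

The hard functions can have large fourth derivatives. Bounding a higher derivative changes the parameter $\tau$ but leaves the form of the answer unchanged.

**Theorem 2.4.** *Fix an integer $q\ge2$. In Definition 2.1, replace the Lipschitz condition on $H$ by the condition that $\nabla^qf$ exists and is $L_q$-Lipschitz. Let each evaluation return all derivatives of order at most $q$. Then Theorem 2.3 holds with $\tau$ replaced by $\tau_q=L_qh^{q-1}/\mu$ and with constants depending only on $q$.*

*Proof.* See Appendix A.4. ∎

## 3 Methods that attain the bound

The methods in this section serve to show that (2.2) is sharp. As the model permits, they compute exactly between evaluations. Let $\Pi$ be the projection onto the ball $\|x\|\le R$.

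### 3.1 Corrected gradient steps

The first method tolerates the gradient and Hessian errors considered in [5]:
$$\|\hat g_i-g(\hat x_i)\|\le\epsilon^g,\qquad\|\hat H_i-H(\hat x_i)\|\le\epsilon^H\|H(\hat x_i)\|.\tag{3.1}$$

> **Algorithm 1.** Gradient steps with rounded evaluation points
>
> **Input:** $N$ and a switch $\omega\in\{0,1\}$. Set $\bar x_0=0$.
>
> For $i=0,\dots,N-1$:
> 1. Set $\hat x_i=\mathrm{fl}(\bar x_i)$ and obtain $\hat g_i$ and $\hat H_i$.
> 2. Set $\bar x_{i+1}=\Pi\big(\bar x_i-L^{-1}[\hat g_i+\omega\hat H_i(\bar x_i-\hat x_i)]\big)$.
>
> **Output:** $\hat x=\mathrm{fl}(\bar x_N)$.

For $\omega=0$ this is the iteration of [6]. For $\omega=1$ the Hessian corrects the gradient for the rounding of the iterate.

**Theorem 3.1.** *Let $f\in\mathcal C$, assume (3.1), and let $N\ge2\kappa\log(1/u)$. Then*
$$\|\bar x_N-x^*\|\le\begin{cases}\epsilon^g/\mu+(1+\epsilon^H\kappa+\tau/2)h&\text{if }\omega=1,\\[2pt]2\epsilon^g/\mu+(1+\sqrt\kappa)h&\text{if }\omega=0.\end{cases}$$
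*The error of $\hat x$ is larger by at most $h$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Sampling from the Newton model

The quadratic Taylor model at $\mathrm{fl}(x)$ gives $f(x)$ to within $O(L_Hh^3)$ whenever $\|x\|=O(R)$. We run a Metropolis chain on these approximate values. Lowering the temperature improves the accuracy but makes the errors in the values harder to cross. This tradeoff produces the third term of (2.1).

**Theorem 3.2.** *If $\tau\ge1$ and $N\ge N_0$, there is a method in Evaluation Model 2.2 such that, for every $f\in\mathcal C$,*
$$\mathbb E\|\hat x-x^*\|\le Ch\sqrt{\tau(1+n/\log N)}.$$

*Proof.* See Appendix A.3. ∎

## 4 Consequences for the choice of precisions

Suppose now that an evaluation returns only $\hat g_i$ and $\hat H_i$, with arbitrary errors subject to (3.1). Let $\widehat{\mathcal E}_N$ be the corresponding optimal accuracy, where the worst case is also taken over these errors.

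**Corollary 4.1.** *Let $n\ge2$, $\epsilon^H\kappa\le1+\tau$, $N\ge2\kappa\log(1/u)$ and $\tau\log N\le n$. Then*
$$\widehat{\mathcal E}_N\asymp\min\Big\{R,\ \frac{\epsilon^g}\mu+uR\big(1+\min\{\tau,\sqrt\kappa\}\big)\Big\}.\tag{4.1}$$

*Proof.* The upper bound follows from Theorem 3.1 or from returning $0$.

Exact answers are admissible, so (2.2) applies. The third term of (2.1) is at least $\tau$ and can be dropped. It remains to prove the lower bound $\rho=\min\{R,\epsilon^g/\mu\}$. Fix a unit vector $v$. The answers $\hat g_i=\mu\hat x_i$ and $\hat H_i=\mu I$ are admissible for both functions $\frac\mu2\|x\pm\rho v\|^2$. Their minimizers are $2\rho$ apart, so the expected error is at least $\rho$ for one of them. ∎

Formula (4.1) reduces to (1.1) when $\tau\lesssim1$ and $\epsilon^g/\mu\le R$. To see its meaning beyond that range, take $L_H=L/R$ and $\kappa\le u^{-2}$. Model a gradient computed in precision $u_g$ by $\epsilon^g=u_gLR$. Under the hypotheses of the corollary,
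$$\widehat{\mathcal E}_N/R\asymp\min\{1,\ u+(u_g+u^2)\kappa\}.$$
The hypothesis on the Hessian holds whenever $\epsilon^H\le u$.

In this setting, gradients in doubled precision and Hessians accurate to working precision are therefore already optimal. Even exact derivatives improve the worst-case error by only a constant factor. For quadratics ($L_H=0$, with $\epsilon^H\kappa\le1$), the term $u^2\kappa$ is absent, and increasing the gradient precision helps until the relative error reaches $u$.

## 5 Conclusion

For strongly convex functions with bounded, Lipschitz Hessian, we have determined the accuracy attainable from $N\ge N_0$ evaluations at floating-point vectors, up to absolute constants. The smallness condition on the nonlinearity in the analysis of mixed precision Newton's method cannot be removed by changing the method. When it fails, the optimal accuracy can depend on the dimension and on the logarithm of the number of evaluations.

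These are worst-case results, and we have not optimized the constants. Three questions remain open.

- How far can the threshold $N_0$ be reduced?
- Can the third term of (2.1) be attained deterministically, or without function values?
- Which structured problems, such as nonlinear least squares with accessible residuals, admit a better accuracy?

## References

1. C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024. arXiv:2211.08959.
2. D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
3. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
4. A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
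5. N. Brisebarre, G. Carrino, T. Mary and E. Riccietti. Mixed precision Newton's method for optimization. arXiv:2607.04828, 2026.
6. M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. *NIPS*, 2015.
7. O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
8. C. T. Kelley. Newton's method in mixed precision. *SIAM Rev.* 64, 2022.
9. H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: a deeper understanding. *NIPS*, 2017.
10. Y. Li and A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.
11. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
12. Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.
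13. F. Tisseur. Newton's method in floating point arithmetic and iterative refinement of generalized eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 22, 2001.
14. H. Woźniakowski. Numerical stability for solving nonlinear equations. *Numer. Math.* 27, 1977.
15. S.-A. Xu, H. Li, J. Ma and Y. Cui. Beyond shadow weights: quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

## Appendix A. Proofs

### A.1 Proof of the lower bound in Theorem 2.3

Fix a nondecreasing $C^\infty$ function $S_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\int_1^2S_0=1/2$. Put $S_1(s)=\int_{-\infty}^sS_0$ and $S_2(s)=\int_{-\infty}^sS_1$. For some constant $c_0$,
$$S_1(s)=s-\tfrac32,\qquad S_2(s)=\tfrac12s^2-\tfrac32s+c_0\qquad(s\ge2).\tag{A.1}$$

By homogeneity, for every integer $k$ and every $\xi\ne0$,
$$\big\|\nabla^\ell\|\xi\|^k\big\|\le C_{k,\ell}\|\xi\|^{k-\ell}.\tag{A.2}$$
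The constant is independent of the dimension, since $\xi$ and $\ell$ directions span a space of dimension at most $\ell+1$.

Define
$$\chi(\xi)=1-S_0(\|\xi\|-1),\qquad\Psi(\xi)=S_2(\|\xi\|).$$
The function $\chi$ equals $1$ for $\|\xi\|\le2$ and $0$ for $\|\xi\|\ge3$. The function $\Psi$ vanishes for $\|\xi\|\le1$. By (A.1) and (A.2), each derivative of $\chi$, and each derivative of $\Psi$ of order at least two, is bounded independently of $n$.

We use two lemmas. The first extends a function from a ball to the whole space.

**Lemma A.1.** *There is an absolute constant $B$ with the following property. Let $\rho,M>0$, and let $G\in C^2(\mathbb R^n)$ satisfy $\|\nabla^\ell G(\xi)\|\le M\rho^{2-\ell}$ for $\ell=0,1,2$ and $\|\xi\|\le3\rho$. Set*
$$G^\sharp(\xi)=\chi(\xi/\rho)G(\xi)+BM\rho^2\Psi(\xi/\rho).\tag{A.3}$$
*Then $G^\sharp=G$ for $\|\xi\|\le\rho$, and $\|\nabla^2G^\sharp\|\le CM$ everywhere. Moreover, $\nabla^2G^\sharp\succeq\nabla^2G$ for $\|\xi\|\le2\rho$, and $\nabla^2G^\sharp\succeq MI$ for $\|\xi\|\ge2\rho$.*

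*Proof.* The eigenvalues of $\nabla^2\Psi(\xi)$ are $S_0(\|\xi\|)$ and $S_1(\|\xi\|)/\|\xi\|$. They lie in $[0,1]$ and are at least $1/4$ when $\|\xi\|\ge2$. By the product rule, the first term of (A.3) has a Hessian of norm at most $C_0M$, with $C_0$ absolute. Take $B=4(C_0+1)$. ∎

The second lemma constructs the hard functions in scaled variables $\xi=(w,y)\in\mathbb R^{n-1}\times\mathbb R$.

**Lemma A.2.** *Let $K=1$ or $K\ge2$. There are $C^\infty$ functions $F_0$ and $F_v$, indexed by the unit vectors $v\in\mathbb R^{n-1}$, with the following properties.*

1. *Each of them satisfies $\frac1{2K}I\preceq\nabla^2F\preceq CKI$, and $\|\nabla^\ell F\|\le C_\ell$ for every $\ell\ge3$, where $C_\ell$ depends only on $\ell$.*
2. *The minimizer of $F_0$ is $0$. That of $F_v$ is $(\lambda Kv,0)$, where $c\le\lambda\le1$ and $\lambda$ does not depend on $v$. There, the second derivative of $F_v$ in the direction $(v,0)$ is $1/K$.*
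3. *Fix $\xi$ with $|y|\ge5$ and draw $v$ uniformly. Then $F_v=F_0$ in a neighborhood of $\xi$, except with probability at most $\exp(-(n-1)/(C_*K))$, where $C_*\ge1$ is absolute. If $K=1$, there is no exception.*

*Proof.* For $K=1$, take $F_0=\frac12\|\xi\|^2$ and $F_v=F_0-\lambda\chi(\xi)v^Tw$. Choose the absolute constant $\lambda\in(0,1]$ so that the perturbation has a Hessian of norm at most $1/2$. All three properties follow.

Now let $K\ge2$. Put $\theta=(\Lambda K)^{-1/2}$, where the absolute constant $\Lambda\ge1$ is chosen in Step 2. Define
$$t=v^Tw,\qquad z=\big(\theta(w-tv),\,y\big),\qquad r=\sqrt{1+\|z\|^2},\qquad a=t+\tfrac52,\qquad s=\frac ar.$$
The linear map $\xi\mapsto(t,z)$ has norm at most one. The quadratic
$$Q=\tfrac12\|w\|^2+\tfrac12\Lambda Ky^2=\tfrac12t^2+\tfrac12\Lambda K\|z\|^2$$
does not depend on $v$. We perturb it by
$$G=\tfrac32(r^3-r^2)\,S_1(s)+\Big(\frac{r^4}K-r^2\Big)S_2(s).\tag{A.4}$$

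In Steps 1 and 2 we differentiate $G$ with respect to $(t,z)$, so the constants do not depend on $\Lambda$. We work in the region $|t|,\|z\|\le3K$, where $1\le r\le4K$ and $|a|\le5K$.

*Step 1: derivative bounds.* We claim that
$$\|\nabla^\ell G\|\le C_\ell K^{(3-\ell)_+}\qquad(\ell\ge0).\tag{A.5}$$
For $s\le1$ we have $G=0$.

For $1\le s\le2$, apply (A.2) to $r=\|(1,z)\|$. Since $a\le2r$, we get $\|\nabla^\ell s\|\le C_\ell r^{-\ell}$. The chain and product rules give $\|\nabla^\ell G\|\le C_\ell r^{3-\ell}(1+r/K)$, which implies (A.5).

For $s\ge2$, substituting (A.1) gives
$$G=\tfrac32ar^2-\tfrac12a^2-\tfrac94r^3+\big(\tfrac94-c_0\big)r^2+\frac1K\Big(\tfrac12a^2r^2-\tfrac32ar^3+c_0r^4\Big).$$
The two terms proportional to $ar$ have cancelled. This is essential, because the third derivative of $ar$ can be of order $K$.

Since $r^2=1+\|z\|^2$, every term other than those in $r^3$ and $ar^3$ is a polynomial of degree at most three, or a polynomial of degree four divided by $K$. These terms satisfy (A.5). By (A.2) and $|a|,r\le5K$, the $\ell$th derivatives of $r^3$ and $ar^3/K$ are bounded by $C_\ell r^{3-\ell}$. This proves (A.5).

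*Step 2: convexity.* We have
$$\partial_tG=\tfrac32(r^2-r)S_0(s)+\Big(\frac{r^3}K-r\Big)S_1(s),\tag{A.6}$$
and therefore
$$A:=\partial_t^2(Q+G)=(1-S_0)+\frac{r^2}KS_0+\tfrac32(r-1)S_0'\ \ge\ \frac1K.\tag{A.7}$$
All three summands are nonnegative. Differentiating (A.6) with respect to $r$, at fixed $t$, gives
$$\partial_r\partial_tG=\tfrac32(2r-1)S_0-\tfrac32(r-1)sS_0'+(sS_0-S_1)+\frac{r^2}K(3S_1-sS_0).$$
This vanishes for $s\le1$. For $s\ge1$ we have
$$0\le S_1\le sS_0,\qquad sS_0-S_1=\int_1^s\sigma S_0'(\sigma)\,d\sigma\le2S_0,\qquad sS_0'\le2S_0'.$$
Also $r^2s/K=ra/K\le5r$. Hence
$$|\partial_r\partial_tG|\le15rS_0+3(r-1)S_0'.$$
Now use $\|\nabla_zr\|\le1$, $S_0^2\le S_0$, $r\le4K$ and the boundedness of $S_0'$. Comparison with (A.7) yields
$$\|\nabla_z\partial_tG\|^2\le450r^2S_0+CK(r-1)S_0'\le CKA.\tag{A.8}$$

Let a direction $\dot\xi=(\dot w,\dot y)$ correspond to $(\dot t,\dot z)$. By (A.5), (A.8) and Young's inequality,
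$$\begin{aligned}\nabla^2(Q+G)[\dot\xi,\dot\xi]&\ge A\dot t^2-2\sqrt{CKA}\,|\dot t|\,\|\dot z\|+(\Lambda-C)K\|\dot z\|^2\\&\ge\tfrac12A\dot t^2+(\Lambda-3C)K\|\dot z\|^2.\end{aligned}$$
Fix $\Lambda\ge6C$. Since $\Lambda K\|\dot z\|^2=\|\dot w-\dot tv\|^2+\Lambda K\dot y^2$, we conclude that
$$\nabla^2(Q+G)\succeq\frac1{2K}I\qquad\text{for }\|\xi\|\le3K.\tag{A.9}$$

*Step 3: extension.* The bounds (A.5) also hold in the variable $\xi$ for $\|\xi\|\le3K$. We may thus apply Lemma A.1 with $\rho=K$ and $M=CK$. Set
$$F_v=Q+G^\sharp,\qquad F_0=Q+BMK^2\Psi(\xi/K).$$
The Hessian bounds in property 1 follow from Lemma A.1, (A.9) and $I\preceq\nabla^2Q\preceq\Lambda KI$. For $\ell\ge3$, the product rule gives
$$\|\nabla^\ell F_v\|\le C_\ell\sum_{j=0}^\ell K^{j-\ell}K^{(3-j)_+}+C_\ell K^{3-\ell}.$$
Every power of $K$ here has a nonpositive total exponent, so the bound depends only on $\ell$. The same holds for $F_0$.

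*Step 4: the minimizers.* Clearly $F_0$ is minimized at $0$. At $\xi=((K-1)v,0)$ we have $z=0$, $r=1$ and $s=K+3/2$, and $F_v=Q+G$ nearby. The gradient in $z$ vanishes by symmetry. By (A.6) and (A.1),
$$\partial_tF_v=K-1+(1/K-1)K=0.$$
This point is thus the minimizer, and $\lambda=1-1/K\ge1/2$. Formula (A.7) gives $A=1/K$ there.

*Step 5: hiding the perturbation.* We have $F_v=F_0$ on the open set $\{s<1\}$. Suppose that $|y|\ge5$ and $t\le\theta\|w\|/3$. If $t>0$, then $9t^2\le\theta^2\|w\|^2\le t^2+\|z\|^2$. So $t\le r/2$, whatever the sign of $t$. Since $r>5$, we obtain $a<r$, that is, $s<1$.

For $v$ uniform on the unit sphere of $\mathbb R^m$ and $0\le\varepsilon<1$, the spherical cap bound [3, Lem. 2.2] states that
$$\mathbb P(v^Tw>\varepsilon\|w\|)\le\exp(-m\varepsilon^2/2).$$
Taking $m=n-1$ and $\varepsilon=\theta/3$ proves property 3 with $C_*=18\Lambda$. ∎

*Proof of (2.2).* Choose $j$ with $R/8<2^j\le R/4$, and let $x^\circ=(0,\dots,0,2^j(1+u))$. Its last coordinate is the midpoint of two consecutive floating-point numbers. Thus $\|x^\circ\|\le R/2$ and
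$$|x_n-x_n^\circ|\ge h/8\qquad\text{for all }x\in\mathbb F^n.\tag{A.10}$$
The function $\frac\mu2\|x-x^\circ\|^2$ shows that $\mathcal E_N\ge h/8$.

Put $D=c_1\Delta_N$, with an absolute constant $c_1\le1$ fixed below. If $D<2$, the bound $h/8$ already proves (2.2). Assume $D\ge2$, and set
$$d=1+\frac n{\log N},\qquad K_0=\frac{n-1}{3C_*\log N},\qquad K=\begin{cases}\min\{D,K_0\}&\text{if }K_0\ge2,\\1&\text{otherwise.}\end{cases}$$
Since $d\le1+6C_*K_0$, both cases give $\min\{D,d/(13C_*)\}\le K\le D$. By (2.1),
$$D^2/K\le\max\{D,\ 13C_*D^2/d\}\le13C_*c_1\tau.\tag{A.11}$$

Let $b=h/40$. For $v$ a unit vector or $v=0$, define
$$\xi(x)=\Big(\frac K{Db}(x_1,\dots,x_{n-1}),\ \frac{x_n-x_n^\circ}b\Big),\qquad f_v(x)=\frac{2\mu D^2b^2}K\,F_v(\xi(x)).\tag{A.12}$$
The singular values of the linear part of $\xi(\cdot)$ lie between $K/(Db)$ and $1/b$. Property 1 and (A.11) give
$$\mu I\preceq\nabla^2f_v\preceq C\mu D^2I\preceq Cc_1^2LI,\qquad\|\nabla^3f_v\|\le\frac{C\mu D^2}{Kh}\le Cc_1L_H.$$
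The minimizer of $f_0$ is $x^\circ$, and that of $f_v$ is $x_v^*=x^\circ+\lambda Db\,(v,0)$. Both have norm at most $R$, since $D\le1/u$. For a sufficiently small $c_1$, all these functions belong to $\mathcal C$. Property 2 also shows that $\nabla^2f_v(x_v^*)$ has smallest eigenvalue at most $2\mu$.

Take any method, fix its seed, and run it on $f_0$. This produces points $\hat x_1,\dots,\hat x_N$ and an output $\hat x$ that do not depend on $v$. By (A.10), every $\xi(\hat x_i)$ has $|y|\ge5$.

Now draw $v$ uniformly. By property 3 and the choice of $K$, the functions $f_v$ and $f_0$ agree near all $N$ points with probability at least $1-N\cdot N^{-3}\ge3/4$. On that event, induction on $i$ shows that the method makes the same evaluations on $f_v$ and returns the same $\hat x$.

With probability at least $1/2$ we also have $(v,0)^T\hat x\le0$, whereas $(v,0)^Tx_v^*=\lambda Db$. The error on $f_v$ is therefore at least $\lambda Db$ with probability at least $1/4$. Averaging over the seed, we find a fixed $v$ for which the expected error is at least $\lambda Db/4\ge ch\Delta_N$. Together with $\mathcal E_N\ge h/8$, this proves (2.2). ∎

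**Remark A.3.** Let $n=2$, $v=1$ and $K=D=c_1\min\{\tau,\sqrt\kappa,1/u\}$, and suppose that $D\ge10$. Then $D^2/K\le c_1\tau$, so the function (A.12) is still in $\mathcal C$. The two floating-point neighbors of $x^\circ$ have $w=0$ and $5\le|y|\le10$. At these points $F_v$ has the same derivatives as $Q$. An exact Newton step from either neighbor therefore lands on $x^\circ$ and is rounded back to one of them. The error stays above $\lambda Db\ge ch\min\{\tau,\sqrt\kappa,1/u\}$ at every iteration.

### A.2 Proof of Theorem 3.1

Write $e_i=\bar x_i-x^*$ and $\delta_i=\bar x_i-\hat x_i$. Then $\|e_0\|\le R$ and $\|\delta_i\|\le h$. The projection $\Pi$ does not increase distances to $x^*$.

Let $\omega=1$. Taylor's theorem and (3.1) give
$$\|\hat g_i+\hat H_i\delta_i-g(\bar x_i)\|\le\eta:=\epsilon^g+\epsilon^HLh+L_Hh^2/2.$$
The map $x\mapsto x-g(x)/L$ is $(1-1/\kappa)$-Lipschitz and fixes $x^*$. Hence $\|e_{i+1}\|\le(1-1/\kappa)\|e_i\|+\eta/L$, and
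$$\|e_N\|\le R\exp(-N/\kappa)+\eta/\mu\le h+\eta/\mu.$$
This is the first bound.

Let $\omega=0$. Averaging the Hessian along a segment gives $g(\hat x_i)=LP(e_i-\delta_i)$, with $P$ symmetric and $\kappa^{-1}I\preceq P\preceq I$. Thus
$$\|e_{i+1}\|\le\|(I-P)e_i+P\delta_i\|+\epsilon^g/L.$$
In an eigenbasis of $P$, convexity of the square gives
$$\|(I-P)e_i+P\delta_i\|^2\le e_i^T(I-P)e_i+\delta_i^TP\delta_i\le(1-1/\kappa)\|e_i\|^2+h^2.$$
On $[0,\infty)$, the function $\rho\mapsto\sqrt{(1-1/\kappa)\rho^2+h^2}$ is nondecreasing, fixes $h\sqrt\kappa$, and has slope at most $1-1/(2\kappa)$. Therefore
$$(\|e_{i+1}\|-h\sqrt\kappa)_+\le\Big(1-\frac1{2\kappa}\Big)(\|e_i\|-h\sqrt\kappa)_++\frac{\epsilon^g}L.$$
Iterating and using $R\exp(-N/(2\kappa))\le h$ proves the second bound. ∎

### A.3 Proof of Theorem 3.2

For a positive probability density $p$ and a centered Gaussian density $\phi$, the Metropolis chain with target $p$ and proposal increments $\phi$ has the Dirichlet form
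$$\mathcal D_p(\psi)=\tfrac12\iint(\psi(x)-\psi(x'))^2\min\{p(x),p(x')\}\,\phi(x-x')\,dx\,dx'.$$
We use the following spectral gap bound.

**Lemma A.4** ([1, Thm. 1]). *Let $p\propto\exp(-V)$ on $\mathbb R^n$, where $V\in C^2$ and $mI\preceq\nabla^2V\preceq MI$ with $m>0$. If $\phi$ has covariance $(2Mn)^{-1}I$, then $\mathcal D_p(\psi)\ge\frac{cm}{Mn}\operatorname{Var}_p(\psi)$ for all $\psi\in L^2(p)$.*

*Step 1: an approximately convex function.* Run Algorithm 1 with $\omega=0$ for $\lceil2\kappa\log(1/u)\rceil$ steps. This gives a point $\bar x$ with $\|\bar x-x^*\|\le2h\sqrt\kappa$. Its first evaluation also gives $f(0)$.

For $\|x\|\le3R$ we have $\|g(x)\|\le4LR$ and $|f(x)-f(0)|\le12LR^2$. Apply Lemma A.1 to $f-f(0)$ with $\rho=R$ and $M=12L$. The resulting function $f^\sharp$ has minimizer $x^*$ and satisfies $\mu I\preceq\nabla^2f^\sharp\preceq L'I$, with $L'=CL$.

Define $\tilde f(x)$ by the same formula (A.3), replacing $f(x)$ by the value at $x$ of its quadratic Taylor polynomial at $\mathrm{fl}(x)$. One value of $\tilde f$ costs one evaluation. Since $\chi(x/R)=0$ for $\|x\|\ge3R$, we have everywhere
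$$|\tilde f-f^\sharp|\le\frac{L_H(3h)^3}6=\tfrac92\mu\tau h^2=:\delta.\tag{A.13}$$

Put $k=\min\{n,\frac18\log N\}$ and $\beta=k/\delta$. The probability densities $p\propto\exp(-\beta f^\sharp)$ and $\tilde p\propto\exp(-\beta\tilde f)$ satisfy
$$\exp(-2k)\le\tilde p/p\le\exp(2k).\tag{A.14}$$

*Step 2: accuracy of a sample.* Write
$$\beta\big(f^\sharp(x^*+z)-f^\sharp(x^*)\big)=\tfrac12\beta\mu\|z\|^2+W(z).$$
The function $W$ is convex and minimized at $0$, so $W(\sqrt2z)\ge W(z)$. Rescaling the integration variable by $\sqrt2$ gives
$$\mathbb E_p\exp\big(\tfrac14\beta\mu\|x-x^*\|^2\big)\le2^{n/2}.$$
By (A.14), Jensen's inequality and $k\le n$,
$$\mathbb E_{\tilde p}\|x-x^*\|^2\le\frac{4(2k+n/2)}{\beta\mu}\le\frac{45\tau h^2n}k\le360\,\tau h^2\Big(1+\frac n{\log N}\Big).\tag{A.15}$$

*Step 3: cost of a sample.* Run the Metropolis chain for $\tilde p$ with proposal covariance $(2\beta L'n)^{-1}I$, staying in place with probability $1/2$ at each step. Lemma A.4 and (A.14) give
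$$\mathcal D_{\tilde p}(\psi)\ge\exp(-2k)\,\mathcal D_p(\psi)\ge\frac{c\exp(-4k)}{n\kappa}\operatorname{Var}_{\tilde p}(\psi).$$
The chain is reversible and has nonnegative spectrum. Since $\exp(4k)\le\sqrt N$, its spectral gap is at least $c/(n\kappa\sqrt N)$.

Start from the Gaussian density $p_0$ with mean $\bar x$ and covariance $(2\beta L')^{-1}I$. The Hessian bounds on $f^\sharp$ imply
$$p(x)\ge\Big(\frac{\beta\mu}{2\pi}\Big)^{n/2}\exp\big(-\tfrac12\beta L'\|x-x^*\|^2\big).$$
Also $\frac12\|x-x^*\|^2\le\|x-\bar x\|^2+4h^2\kappa$. Using (A.14), $k\le n$ and $\tau\ge1$, we obtain
$$p_0/\tilde p\le(2L'/\mu)^{n/2}\exp(2k+4\beta L'h^2\kappa)\le\exp(Cn\kappa^2).$$

Let $X$ be the state after $\lfloor N/2\rfloor$ steps. By contraction in $L^2(\tilde p)$, the total variation distance between its law and $\tilde p$ is at most
$$\exp\Big(Cn\kappa^2-\frac{c\sqrt N}{n\kappa}\Big).$$
If the constant in $N_0$ is large enough, this is at most $u$ for all $N\ge N_0$, and the total number of evaluations is at most $N$.

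Return $\hat x=\mathrm{fl}(\Pi X)$. We have $\|\Pi X-x^*\|\le\min\{2R,\|X-x^*\|\}$, so (A.15) yields
$$\mathbb E\|\hat x-x^*\|\le h\sqrt{360\,\tau(1+n/\log N)}+2Ru+h.$$
Since $Ru=h$ and $\tau\ge1$, the theorem follows. ∎

### A.4 Proof of Theorem 2.4

For the lower bound, use the functions (A.12), with $\tau_q$ in place of $\tau$ in the choice of $D$. Property 1 of Lemma A.2 and (A.11) give
$$\|\nabla^{q+1}f_v\|\le\frac{C_q\mu D^2}{Kh^{q-1}}\le C_qc_1L_q.$$
These functions belong to the class once $c_1$ is small enough in terms of $q$. Property 3 gives agreement on neighborhoods, and hence agreement of derivatives of every order. The rest of the argument is unchanged.

For the upper bound, the Lipschitz condition was used in only two places. In Algorithm 1 with $\omega=1$, use the Taylor polynomial of $g$ of degree $q-1$ at $\hat x_i$. Its error is at most $L_qh^q/q!\le\mu\tau_qh/2$. In (A.13), use the Taylor polynomial of $f$ of degree $q$. Its error is at most $L_q(3h)^{q+1}/(q+1)!\le\frac92\mu\tau_qh^2$. The proofs in Appendices A.2 and A.3 then apply with $\tau_q$ in place of $\tau$. ∎
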